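# Optimal Step Size Schedules for Overparametrized Linear Models: Logarithmic Complexity and the Necessity of Warm-up

Claude

*Autonomous unpublished manuscript*

## Abstract

General convergence guarantees for gradient descent (GD) on two-layer linear networks are at best as fast as those for the underlying linear model. We show that for least squares the true comparison is reversed, and we determine by how much. Suppose the problem has condition number $\kappa$ and at least as many outputs as inputs. With the best data-independent initialization and step sizes, plain GD on two layers reaches accuracy $\epsilon$ in $\Theta(\log\kappa+\log\log(1/\epsilon))$ iterations, in every dimension. This is the logarithm of the optimal count $\Theta(\sqrt\kappa\log(1/\epsilon))$ for one layer. The speedup comes from warm-up. A run of $O(\log\kappa)$ nondecreasing step sizes makes the first layer whiten the inputs, after which a constant step size divides the loss by four at every iteration. From the same initialization, every nonincreasing schedule needs $\Omega(\kappa)$ iterations. Our initialization is orthogonal, nearly balanced and very large. We prove that a dimension-free speedup of this kind is impossible with a small initialization, with few outputs, or for general strongly convex losses.

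## 1 Introduction

Replacing a matrix $W$ by a product $W_1W_2^\top$ leaves a linear model unchanged but alters the path of GD. Arora, Cohen and Hazan (2018) proposed that this can accelerate training. They found acceleration for $\ell_p$ regression with $p>2$, but not for the squared loss, where Saxe et al. (2014) had found that depth causes a modest slowdown. A fair comparison must give both models their best step sizes.

**Known rates do not beat the linear model.** Xu, Min, Tarmoun, Mallada and Vidal (2025) prove a local Polyak-Łojasiewicz (PL) inequality and a local descent lemma for two-layer networks. They obtain local rates approaching $1-\frac1\kappa\frac{\alpha_1}{\alpha_2}$, where $\alpha_1/\alpha_2\le1$ depends on the initialization. With a large and wide initialization, the network almost matches the rate $1-1/\kappa$ of the linear model. Their analysis leaves open whether it can do better.

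**The value of increasing step sizes is unknown.** The same work lets the step size grow geometrically, whereas the analyses it builds on use constant or decreasing steps. For one-layer least squares the order of the steps is irrelevant, because the updates commute. For two layers, early steps change the geometry seen by later ones, so the order may matter.

This paper shows that overparametrization and increasing steps together give an exponential speedup, and finds the optimal iteration count up to absolute constants.

**Table 1.** Iterations needed for accuracy $\epsilon$ on least squares.

| Work | Layers | Step sizes | Initialization | Iterations |
|---|---|---|---|---|
| Young (1953) | 1 | best schedule | best | $\Theta(\sqrt\kappa\log\frac1\epsilon)$ |
| Xu et al. (2025) | 2 | adaptive | $\alpha_1>0$ | locally $O(\kappa\frac{\alpha_2}{\alpha_1}\log\frac1\epsilon)$ |
| Theorem 3.4 | 2 | nonincreasing | large orthogonal, among others | $\Omega(\kappa)$ |
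| Theorem 3.3 | 2 | nondecreasing | large orthogonal | $O(\log^2\kappa+\log\frac1\epsilon)$ |
| Theorem 3.2 | 2 | best schedule | best | $\Theta(\log\kappa+\log\log\frac1\epsilon)$ |

### 1.1 Main Contribution

We study GD with one positive step size shared by both layers, without momentum, noise or restarts.

- We determine its optimal iteration complexity on least squares with at least as many outputs as inputs (Theorem 3.2). One schedule serves all data with given spectral and norm bounds, and its length does not depend on the dimension.
- We give a warm-up of length $O(\log\kappa)$ after which the rate is independent of $\kappa$. The loss never increases along the way (Theorem 3.3).
- We prove that warm-up is necessary. The lower bound covers all nonincreasing schedules, including those with very large early steps, and all initializations whose product is comparable in norm to the squared weights (Theorem 3.4).
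- We show that the restrictions on the outputs, the initialization scale and the loss cannot simply be dropped, even with adaptive steps (Theorem 3.5).

### 1.2 Related work

Linear convergence for linear networks was established under various initializations by Arora et al. (2019), Du and Hu (2019), Hu et al. (2020), Xu et al. (2023, 2025), and Zhang and Peyré (2026). All of these GD guarantees scale at least linearly in $\kappa$. Tarmoun et al. (2021) show that imbalance between the layers speeds up gradient flow. Del Bono et al. (2026) find that a second layer turns a linear training time into a logarithmic one in a translation-invariant Gaussian score model. We count discrete iterations and assume no relation between the input covariance and the target.

For one layer, Chebyshev steps are optimal on quadratics (Young, 1953). On general strongly convex functions, silver steps give a polynomial speedup (Altschuler and Parrilo, 2025), which is optimal among predetermined schedules (Jeong and Hong, 2026). Davis et al. (2024) use long steps to exploit quartic growth. Liu et al. (2025) and Alimisis et al. (2025) prove benefits of warm-up when the curvature falls together with the loss. In our construction, warm-up also equalizes the curvature across directions.

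We use several known tools: the Newton–Schulz iteration (Björck and Bowie, 1971; Higham, 2008), the sum and difference of the factors as coordinates (as in Ye and Du, 2021), and the classical polynomial and resisting-oracle lower bounds (Nemirovsky, 1992; Nesterov, 2004).

**Notation.** We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. Logarithms without a base are natural. Constants in $O$, $\Omega$ and $\Theta$ are absolute unless stated otherwise.

## 2 Preliminaries

Given data $X,Y$, let $\Sigma=X^\top X$ and let $W^*$ be the least squares solution. Subtracting the minimum from $\frac12\|Y-XW\|_F^2$ gives the two problems

$$\min_{W\in\mathbb R^{n\times m}}\ \ell(W)=\tfrac12\|\Sigma^{1/2}(W-W^*)\|_F^2,\tag{Problem 1}$$

$$\min_{W_1\in\mathbb R^{n\times h},\,W_2\in\mathbb R^{m\times h}}\ L(W_1,W_2)=\ell(W_1W_2^\top).\tag{Problem 2}$$

Rescaling the step sizes lets us take the smoothness constant to be one.

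**Assumption 2.1.** $\kappa^{-1}I\preceq\Sigma\preceq I$ and $\|W^*\|_2\le R$, where $\kappa\ge4$ and $R>0$ are known.

Write $W(t)=W_1(t)W_2(t)^\top$, $L(t)=\ell(W(t))$ and $G(t)=\nabla\ell(W(t))=\Sigma(W(t)-W^*)$. GD for Problem 2 is

$$W_1(t+1)=W_1(t)-\eta_tG(t)W_2(t),\qquad W_2(t+1)=W_2(t)-\eta_tG(t)^\top W_1(t).\tag{1}$$

**Definition 2.1.** Fix the dimensions, $\kappa$, $R$ and $\epsilon\in(0,\frac14]$. For $i=1,2$, let $N_i$ be the least $t$ with the following property. Some initialization and some real step sizes, both chosen before seeing the data, make GD for Problem $i$ satisfy $\|W(t)-W^*\|_2\le\epsilon R$ for all data obeying Assumption 2.1.

### 2.1 Complexity of GD for Problem 1

Let $\omega=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$, so that $2/\sqrt\kappa\le\log(1/\omega)\le4/\sqrt\kappa$. The extremal property of Chebyshev polynomials implies that every real polynomial $p$ of degree at most $d$ satisfies

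$$\max_{\lambda\in[1/\kappa,1]}|p(\lambda)|\ge\omega^d|p(0)|.\tag{2}$$

Conversely, the shifted Chebyshev polynomial with $p(0)=1$ has positive roots and is bounded by $2\omega^d$ on this interval. Its reciprocal roots are Young's step sizes.

**Proposition 2.1 (classical).** $N_1=\Theta(\sqrt\kappa\log(1/\epsilon))$.

### 2.2 Challenges in Accelerating GD for Problem 2

The update (1) is cubic, so the degree of the iterates in $\Sigma$ can triple at each step. Hence (2) gives a much weaker bound for two layers.

**Proposition 2.2.** For all $n,m,h$, we have $N_2\ge\log_3\left(1+\frac14\sqrt\kappa\log(1/\epsilon)\right)$.

Both propositions are proved in Appendix E. To attain this bound, we must control a polynomial of degree about $3^t$ in the noncommuting matrices $\Sigma$ and $W^*$ using only $t$ scalars.

The local PL approach cannot detect such a gain. It writes $\nabla L=\mathcal T(\nabla\ell)$ for a weight-dependent operator $\mathcal T$ and bounds the spectra of $\mathcal T$ and $\Sigma$ separately, so their condition numbers multiply. We need $\mathcal T$ to become ill-conditioned in a way that cancels $\Sigma$.

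## 3 Convergence of GD for Problem 2

In §3.1–§3.3 we assume $m,h\ge n$.

### 3.1 Local Contraction for a Whitening First Layer

We first describe the state that the warm-up should reach. The proof is in Appendix A.

**Lemma 3.1.** Let $0<\delta\le\frac1{48}$ and $\bar\eta>0$. Suppose that the $n$ singular values of $\sqrt{\bar\eta}\,\Sigma^{1/2}W_1(T)$ lie in $[1-\delta,1+\delta]$, that $\sqrt{\bar\eta}\|W_2(T)\|_2\le\delta$, and that $\bar\eta\|W^*\|_2\le\delta$. If $\eta_t=\bar\eta$ for $t\ge T$, then for all $k\ge0$,

$$L(T+k+1)\le(6\delta)^2L(T+k),\qquad\|W(T+k)-W^*\|_2\le3\delta(6\delta)^k\sqrt\kappa/\bar\eta.$$

### 3.2 Logarithmic Complexity of Problem 2 with GD

Take any $O_1\in\mathbb R^{n\times h}$ with orthonormal rows and any $O_2\in\mathbb R^{m\times n}$ with orthonormal columns. We initialize

$$W_1(0)=s(1+\theta)O_1,\qquad W_2(0)=s(1-\theta)O_2O_1.\tag{3}$$

This uses no information about the singular vectors of the data.

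**Theorem 3.1 (Any linear rate after logarithmically many steps).** There are absolute constants $A,C\ge1$ with the following property. Let $\rho\in(0,\frac12]$ and $\tau=\log\kappa+\log\log(1/\rho)$. Use (3) with

$$\theta=\kappa^{-A},\qquad s^2\ge\kappa^{C\tau}R/\rho.$$

There are $T\le C\tau$ and positive step sizes, depending only on $(\kappa,\rho,s)$ and constant from iteration $T$ on, such that for all data obeying Assumption 2.1 and all $k\ge0$,

$$L(T+k+1)\le\rho^2L(T+k),\qquad\|W(T+k)-W^*\|_2\le s^2\kappa^{C\tau}\rho^{k+1}.$$

A suitable choice of $\rho$ absorbs the large initial error and gives our main result.

**Theorem 3.2 (Optimal iteration complexity).** For all $m,h\ge n$, $\kappa\ge4$ and $\epsilon\in(0,\frac14]$,

$$N_2=\Theta\bigl(\log\kappa+\log\log(1/\epsilon)\bigr)=\Theta\bigl(\log(1+N_1)\bigr).$$

The upper bound is attained with positive step sizes.

The optimal schedule has a final phase that is not monotone. An exponential gain in $\kappa$ does not need that phase.

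**Theorem 3.3 (Monotone warm-up).** For $\rho=\frac12$, Theorem 3.1 holds with nondecreasing step sizes. If also $\|W^*\|_F\le R$, this schedule satisfies $L(t+1)\le L(t)$ for every $t\ge0$.

The proofs are in Appendices B and C. We add four remarks.

**Total cost of the monotone schedule.** With the smallest admissible $s$, Theorem 3.3 reaches error $\epsilon R$ in $O(\log^2\kappa+\log(1/\epsilon))$ iterations.

**Scale and precision.** For $\rho=\frac12$ we use $s^2/R=\exp(\Theta(\log^2\kappa))$. Equivalently, one may train at unit scale on labels divided by $s^2$ and rescale the output. This is the scaling associated with lazy training (Chizat et al., 2019), but here the weights move substantially. The proof tolerates errors of spectral norm $s\rho\kappa^{-C\tau}$ in the initialization and in each of the first $T$ updates. The required precision is therefore high but finite, and we do not propose the schedule as a practical solver.

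**Fewer outputs.** If $m<n$, append $n-m$ output units with zero labels. The theorems then apply to the enlarged network. In particular, they cover ordinary scalar regression.

**Comparison with momentum.** Momentum and conjugate gradients on Problem 1 produce errors $p(\Sigma)(W(0)-W^*)$ with $\deg p\le t$ and $p(0)=1$. Inequality (2) already holds on the $t+1$ Chebyshev extremal points. For $n>t$, take these points as eigenvalues of $\Sigma$ and choose $W^*$ with $\sigma_{\min}(W(0)-W^*)\ge R$. The error is then at least $\omega^tR$, so the exponential gain also holds over these methods.

### 3.3 Proof Sketch

**Step one: reduction to a planar map.** When $s$ is large, $W^*$ is a small perturbation during the warm-up. For $W^*=0$ and $s=1$, the dynamics split over the eigenvalues $\lambda$ of $\Sigma$. Every eigenvalue follows the same map from a different starting point:

$$u_{t+1}=u_t(1-\eta_tv_t^2),\quad v_{t+1}=v_t(1-\eta_tu_t^2),\quad(u_0,v_0)=\sqrt\lambda\,(1+\theta,1-\theta).\tag{4}$$

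To apply Lemma 3.1, we must steer this whole segment close to one point on the axis $v=0$.

**Step two: geometric warm-up is a Newton–Schulz iteration.** Set $\xi=(u+v)^2/4$, $\zeta=(u-v)^2/4$ and $w=uv=\xi-\zeta$. Then

$$\xi_{t+1}=\xi_t(1-\eta_tw_t)^2,\qquad\zeta_{t+1}=\zeta_t(1+\eta_tw_t)^2.\tag{5}$$

When $\zeta\ll\xi$, steps growing by the factor $9/4$ act on a rescaled $\xi$ approximately as $p\mapsto p(3-p)^2/4$. This makes $\xi$ nearly independent of $\lambda$ in $O(\log\kappa)$ steps.

**Step three: alternation.** The axis $v=0$ is the set $\xi=\zeta$, so $\zeta$ must be equalized too, and step two makes it less uniform. The key estimate is that removing a spread $r$ from $\log\xi$ adds only about $\frac34r$, or less, to the spread of $\log\zeta$. One longer step then exchanges the roles of $\xi$ and $\zeta$. The spreads shrink geometrically, so all rounds together take $O(\log\kappa)$ steps.

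**Step four: quadratic convergence.** We construct four steps whose composition returns a point to its own ray and has zero derivative there. Repeating them squares the remaining spread each time, which gives the $\log\log(1/\epsilon)$ term.

### 3.4 Nonincreasing step sizes are exponentially slower

For an initialization with $W(0)\ne0$, define

$$M=\frac{\|W_1(0)\|_2^2+\|W_2(0)\|_2^2}{\|W(0)\|_2}\ge2.$$

The initialization of Theorem 3.1 has $M\le3$.

**Theorem 3.4 (Warm-up is necessary).** Fix any $n,m,h$, any initialization with $W(0)\ne0$, and any $\eta_0\ge\dots\ge\eta_{T-1}>0$. Suppose that GD achieves $\|W(T)\|_2\le\frac12\|W(0)\|_2$ on every problem with $W^*=0$ and $\Sigma=\lambda I$, $\lambda\in[1/\kappa,1]$. Then

$$T\ge\frac{\kappa}{10^6M^3}.$$

The proof, in Appendix D, makes no stability or descent assumption. For the initialization (3) and $n\ge3$, the bad $\lambda$ can be embedded in a matrix $\Sigma$ with extreme eigenvalues exactly $1/\kappa$ and $1$, because the eigendirections decouple.

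Some dependence on $M$ is unavoidable. Take $W_1(0)=aI$, $W_2(0)=W(0)^\top/a$ and steps $\tilde\eta_t/a^2$. As $a\to\infty$, the product follows one-layer GD, for which Young's steps can be taken in decreasing order.

### 3.5 Outputs, scale and loss structure all matter

The next bounds allow each $\eta_j$ to be any deterministic function of the weights, loss values and gradients $\nabla\ell$ seen up to iteration $j$.

**Theorem 3.5.** Fix any width, initialization, step size rule and $t\ge1$. In each case below, some problem has $\|W(t)-W^*\|_2\ge\frac R3\omega^{2t+2}$.

1. *Few outputs:* $n\ge(4t+4)m$, and the data obey Assumption 2.1.
2. *Small initialization:* $\|W(0)\|_2\le R/2$, $n\ge(4t+4)3^t$, and the data obey Assumption 2.1.
3. *General loss:* $n\ge4t+4$, and $\ell$ may be any $1$-smooth, $\kappa^{-1}$-strongly convex quadratic with $\|W^*\|_2\le R$.

The proof is in Appendix E. In none of these cases can a dimension-free guarantee beat $\sqrt\kappa\log(1/\epsilon)$.

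## 4 Conclusion

With enough outputs, one hidden linear layer replaces the optimal iteration count of GD on least squares by its logarithm. Increasing step sizes turn the first layer into a preconditioner, and nonincreasing steps from the same initialization cannot do so.

Two questions remain open. Dimension-free acceleration requires $\|W(0)\|_2>R/2$, but we do not know whether it requires a scale as large as ours, or what is possible from a Gaussian initialization drawn independently of the data. We also do not know whether nonincreasing schedules need $\Omega(\sqrt\kappa)$ iterations uniformly in $M$.

## Appendix A. Proof of Lemma 3.1

Let $U_k=\sqrt{\bar\eta}\,\Sigma^{1/2}W_1(T+k)$, $V_k=\sqrt{\bar\eta}\,W_2(T+k)$, and

$$F_k=U_kV_k^\top-\bar\eta\Sigma^{1/2}W^*=\bar\eta\Sigma^{1/2}(W(T+k)-W^*).$$

The update (1) becomes $U_{k+1}=U_k-\Sigma F_kV_k$ and $V_{k+1}=V_k-F_k^\top U_k$. Hence

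$$F_{k+1}=(I-U_kU_k^\top)F_k-\Sigma F_kV_kV_k^\top+\Sigma F_kV_kU_k^\top F_k.\tag{6}$$

We prove by induction that

$$\|F_k\|_2\le3\delta2^{-k},\qquad\|U_k-U_0\|_2\le\delta,\qquad\|V_k\|_2\le8\delta.$$

These hold at $k=0$. If they hold up to $k$, summing the updates gives

$$\|V_{k+1}\|_2\le\delta+6\delta(1+2\delta)\le8\delta,\qquad\|U_{k+1}-U_0\|_2\le48\delta^2\le\delta.$$

By (6), in either the spectral or the Frobenius norm,

$$\|F_{k+1}\|\le\bigl(4\delta+4\delta^2+64\delta^2+24\delta^2(1+2\delta)\bigr)\|F_k\|\le6\delta\|F_k\|.$$

This closes the induction. The claims follow from $L(T+k)=\|F_k\|_F^2/(2\bar\eta^2)$ and $\|\Sigma^{-1/2}\|_2\le\sqrt\kappa$. ∎

## Appendix B. Steering the Planar Map

**Proposition B.1.** There are absolute constants $A,C_1\ge1$ with the following property. Let $\rho,\tau$ be as in Theorem 3.1, and put $\theta=\kappa^{-A}$, $\delta=\rho/24$ and $H=\kappa^{C_1\tau}$. There are $T\le C_1\tau$ and $\eta_0,\dots,\eta_T\in[1/H,H]$ such that, with $\bar\eta=\eta_T$, the orbit (4) satisfies, for every $\lambda\in[1/\kappa,1]$,

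$$\eta_t(u_t^2+v_t^2)\le C_1\quad(t\le T),\tag{7}$$

$$|\bar\eta u_T^2-1|\le\delta/2,\qquad\kappa\bar\eta v_T^2\le\delta^2/4.\tag{8}$$

For $\rho=\frac12$ the steps can be chosen nondecreasing.

We need three lemmas. Fix a tolerance $\beta\in(0,10^{-3}]$, to be chosen later as an absolute constant. Using the coordinates in (5), define

$$\mathcal B(c,q,r,r')=\{(u,v):\ u>|v|,\ \ e^{-r}c\le\xi\le c,\ \ e^{-r'}qc\le\zeta\le qc\}.$$

The reflection $v\mapsto-v$ exchanges $\xi$ and $\zeta$ and commutes with the map (4).

**Lemma B.1 (One round).** Let $c>0$, $0<q\le\frac1{100}$ and $r,r'\ge0$. Let $N$ be an integer with $N\ge\lceil3r\rceil+\log_2\log(1/q)+2$, and put $\sigma=4^Nq$. Suppose $1600\sigma/\beta^2\le q^+\le1$. Then there are $c^+\ge qc$ and steps

$$\frac1{3c}=\eta_0<\dots<\eta_N\le\frac1{4c^+}$$

that map $\mathcal B(c,q,r,r')$ into the reflection of $\mathcal B(c^+,q^+,\frac34r+r'+\beta,\beta)$. For $0\le t\le N$, every such orbit satisfies

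$$\eta_t(u_t^2+v_t^2)\le4,\qquad\eta_t|w_t|\ge\tfrac16e^{-r},\qquad|w_{t+1}|\le(1-\tfrac16e^{-r})|w_t|.\tag{9}$$

*Proof.* Note that $\sigma\le\beta^2/1600$. Put $c_t=(4/9)^tc$, and take $\eta_t=1/(3c_t)$ for $t<N$. Let $p_t=w_t/c_t$ and $\nu_t=\zeta_t/c_t$. For $t<N$, (5) reads

$$p_{t+1}+\nu_{t+1}=(p_t+\nu_t)\frac{(3-p_t)^2}4,\qquad\nu_{t+1}=\nu_t\frac{(3+p_t)^2}4.\tag{10}$$

Consequently,

$$p_{t+1}=p_t\left(\frac{(3-p_t)^2}4-3\nu_t\right),\qquad1-p_{t+1}=\frac{(1-p_t)^2(4-p_t)}4+3\nu_tp_t.\tag{11}$$

Since $q=4^{-N}\sigma\le e^{-r}/2$, we have $e^{-r}/2\le p_0\le1$. By (10), (11) and induction, $0<p_t\le1$ and $\nu_t\le4^tq\le\sigma$ for $t\le N$.

*Equalizing $\xi$.* If $p_t\le\frac12$, then $p_{t+1}\ge\frac32p_t$. Since $(3/2)^3>e$, some $t_0\le\lceil3r\rceil$ has $p_{t_0}\ge\frac12$. Take the first such $t_0$. Also,

$$1-p_{t+1}\le(1-p_t)^2+3\sigma\le\max\{\tfrac32(1-p_t)^2,\,9\sigma\}.$$

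By induction, $1-p_{t_0+j}\le\max\{\frac23(\frac34)^{2^j},9\sigma\}$. For $j=N-t_0$ we have $2^j\ge4\log(1/q)$, so $(\frac34)^{2^j}\le q$. Therefore

$$1-9\sigma\le p_N\le1,\qquad p_t\ge e^{-r}/2\quad(t\le N).$$

*Controlling $\zeta$.* By (10), step $t$ multiplies $4^{-t}\nu_t(p_t+\nu_t)^{3/4}$ by $\phi(p_t)^2$, where

$$\phi(p)=\frac{3+p}4\left(\frac{3-p}2\right)^{3/4}.$$

The function $\log\phi$ is concave, $\phi(1)=1$, and $\phi(0)^4=2187/2048>1$. Thus $\phi\ge1$ on $[0,1]$. Comparing times $0$ and $N$ gives

$$\frac{\sigma e^{-r'-3r/4}}{1+\sigma}\le\nu_N\le\sigma.$$

*Exchanging the roles.* Take $\eta_N=(1-\gamma)/c_N$ with $\gamma\in[40\sigma/\beta,\frac12]$, and put $c^+=c_N\sigma(2-\gamma)^2$. Then $\eta_Nw_N\in[1-\gamma-9\sigma,1-\gamma]$. By (5),

$$\frac{\xi_{N+1}}{c_N\gamma^2}\in\left[1-9\sigma,\ (1+\sigma)(1+9\sigma/\gamma)^2\right]\subset[e^{-\beta/2},e^{\beta/2}],$$

$$\frac{\zeta_{N+1}}{c^+}\in\left[\frac{(1-6\sigma)^2}{1+\sigma}e^{-r'-3r/4},\ 1\right]\subset[e^{-r'-3r/4-\beta},1].$$

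It remains to choose $\gamma$ so that

$$\frac{e^{\beta/2}\gamma^2}{\sigma(2-\gamma)^2}=q^+.$$

The left side is at most $1600\sigma/\beta^2$ at $\gamma=40\sigma/\beta$, and exceeds $1$ at $\gamma=\frac12$. So such a $\gamma$ exists, and it does not depend on the orbit. Every step has $0<\eta_tw_t<1$, so $u+v$ and $u-v$ stay positive. This proves the inclusion.

Finally, $qc\le\sigma c_N\le c^+\le4\sigma c_N$ gives the claims on $c^+$ and the steps. The first two bounds in (9) follow from $u^2+v^2=2(\xi+\zeta)$ and the bounds on $p_t,\nu_t$. For the third, (11) gives $0<w_{t+1}/w_t\le(1-p_t/3)^2$ when $t<N$, and $|w_{N+1}|\le c^+\le w_N/2$. ∎

**Lemma B.2 (All rounds).** There is $A\ge1$, depending only on $\beta$, such that the following holds for $\theta=\kappa^{-A}$ and any $q_*\in[\frac1{100},1]$. There are $c\ge\kappa^{-O(\log\kappa)}$ and $T_1=O(\log\kappa)$ increasing steps in $[\frac13,\frac1{4c}]$ that map all initial points of (4) with $\lambda\in[1/\kappa,1]$ into $\mathcal B(c,q_*,9\beta,9\beta)$ or its reflection. The bounds (9) hold throughout with $r=4\log\kappa$. The implied constants depend only on $\beta$.

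*Proof.* The initial points lie in $\mathcal B(1,q_0,r_0,r_0')$ with $q_0=\kappa^{-2A}$ and $r_0=r_0'=\log\kappa$. Define

$$r_{k+1}=\tfrac34r_k+r_k'+\beta,\qquad r'_{k+1}=\beta,$$

$$N_k=\lceil3r_k\rceil+\lceil\log_2(2A\log\kappa)\rceil+2,\qquad q_{k+1}=1600\beta^{-2}4^{N_k}q_k.$$

Here $N_k$ is the parameter $N$ of round $k$. We have $r_k\le8\beta+3(\frac34)^k\log\kappa\le4\log\kappa$. Let $J$ be the least integer with $3(\frac34)^J\log\kappa\le\beta$. Then $r_J\le9\beta$ and $J=O(\log(2\log\kappa))$. With constants independent of $A$,

$$T_1:=\sum_{k<J}(N_k+1)=O\bigl(\log\kappa+J\log(2A\log\kappa)\bigr)=O\bigl((1+\log A)\log\kappa\bigr).$$

It follows that $\log q_J\le\bigl(-2A+O(1+\log A)\bigr)\log\kappa$. Fix $A$ so large that $q_J\le\frac1{100}$ for all $\kappa\ge4$.

Since $q_0\le q_k\le q_J$, Lemma B.1 applies $J$ times in succession. We use $q^+=q_{k+1}$, except in the last round, where we use $q^+=q_*\ge q_J$. The steps increase across rounds because $1/(4c^+)<1/(3c^+)$. The final level satisfies $c\ge q_0^J$. ∎

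In the variables $(x,y)=(u^2,v^2)$, the map (4) is

$$\Phi_\eta(x,y)=\bigl(x(1-\eta y)^2,\ y(1-\eta x)^2\bigr).$$

It is homogeneous: $\Phi_{\eta/c}(cx,cy)=c\,\Phi_\eta(x,y)$.

**Lemma B.3 (A cycle with zero derivative).** Let $P=(\frac12,\frac15)$. There are four positive steps whose composition maps $P$ to $\alpha P$ for some $\alpha>0$ and has zero derivative at $P$.

*Proof.* All points below have positive coordinates. In the coordinates $(\log x,\log y)$, the Jacobian of $\Phi_\eta$ is

$$\begin{pmatrix}1&\psi(\eta y)\\ \psi(\eta x)&1\end{pmatrix},\qquad\psi(z)=\frac{2z}{z-1}.$$

For $k>0$ let $\chi(k)=k(2k+1)/(k+2)$. At a point with $x/y=\chi(k)$, we can choose $\eta$ so that $(\eta x,\eta y)=(\frac k{k+2},\frac1{2k+1})$. Call this a *$k$-step*. It has $\psi(\eta x)=-k$ and $\psi(\eta y)=-1/k$. Its Jacobian therefore has kernel spanned by $(1,k)$ and range spanned by $(1,-k)$. It changes the ratio $x/y$ to $k^3(k+2)/(2k+1)$.

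The first step is a $2$-step, which is possible because $\chi(2)=5/2$. The ratio becomes $32/5$, and the derivative has range spanned by $(1,-2)$.

For the second step, take $a=\eta x\in[4,6]$ and write $b=\eta y=5a/32$. This step sends $(1,-2)$ to a multiple of $(1,k(a))$ and produces the ratio $f(a)$, where

$$k(a)=\frac{2(1-b)}{(a-1)(1+3b)}\in(0,\tfrac14],\qquad f(a)=\frac{32}5\left(\frac{1-b}{a-1}\right)^2.$$

For $0<k<1$ we have $k/2<\chi(k)<k$. Since $k(4)=\frac2{23}$ and $k(6)=\frac2{305}$,

$$\chi(k(4))<\tfrac2{23}<\tfrac1{10}=f(4),\qquad\chi(k(6))>\tfrac1{305}>\tfrac1{1000}=f(6).$$

By continuity we can choose $a$ with $f(a)=\chi(k(a))$.

The third step is a $k(a)$-step. It annihilates $(1,k(a))$, so the composition now has zero derivative. It leaves a point with $x<y$.

For the fourth step, let $\eta$ range over $(1/y,1/x)$. The new ratio $\frac xy\left(\frac{1-\eta y}{1-\eta x}\right)^2$ takes every positive value, so we can make it $5/2$. ∎

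*Proof of Proposition B.1.* Let $\Psi$ be the composition in Lemma B.3 divided by $\alpha$. It is a fixed polynomial map with $\Psi(P)=P$ and $D\Psi(P)=0$. Hence there is an absolute constant $C_0\ge1$ such that

$$|\Psi(P')-P|\le C_0|P'-P|^2\qquad\text{whenever }|P'-P|\le1.$$

*General $\rho$.* Apply Lemma B.2 with $q_*=\left(\frac{\sqrt5-\sqrt2}{\sqrt5+\sqrt2}\right)^2>\frac1{100}$. In the resulting box, $u=\sqrt\xi+\sqrt\zeta$ and $|v|=|\sqrt\xi-\sqrt\zeta|$. So with $c'=2c(1+\sqrt{q_*})^2$, the point $(x,y)/c'$ is within an absolute multiple of $\beta$ of $P$. Fix $\beta\le10^{-3}$ so that this distance is at most $1/(2C_0)$. This also fixes $A$.

Run the cycle $j$ times, dividing its steps by $c'\alpha^i$ in repetition $i=0,\dots,j-1$. By homogeneity, the normalized point follows $\Psi$. Thus $(x,y)/(c'\alpha^j)$ ends within $2^{-2^j}$ of $P$.

Take one more step of size $2/(c'\alpha^j)$, and set $\bar\eta=50/(9c'\alpha^j)$. Since $\Phi_2(P)=(\frac9{50},0)$, we obtain

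$$\bar\eta\,(u_T^2,v_T^2)=(1,0)+O(2^{-2^j}).$$

So (8) holds for some $j=O(\log\log(\kappa/\delta))=O(\tau)$. The normalized points stay bounded, which gives (7). All added steps are within a factor $e^{O(j)}$ of $1/c$, which gives the bounds on the step sizes.

*Nondecreasing steps for $\rho=\frac12$.* Apply Lemma B.2 with $q_*=1$, and then use the constant step $\bar\eta=1/(4c)$. At time $T_1$ we have $\bar\eta x\in[1-9\beta,1]$ and $\bar\eta y\le6\beta^2$. We claim that $k$ steps later,

$$\bar\eta x\in[1-10\beta,1],\qquad\bar\eta y\le6\beta^24^{-k}.\tag{12}$$

Indeed, while (12) holds, each step multiplies $y$ by at most $(10\beta)^2\le\frac14$. The total decrease of $\bar\eta x$ is at most $2\sum\bar\eta y\le16\beta^2\le\beta$. This proves the claim by induction. Since $10\beta\le\frac1{96}=\delta/2$, condition (8) holds after $O(\log\kappa)$ further steps. Bound (7) follows from (9) and (12). ∎

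## Appendix C. Proofs of Theorems 3.1–3.3

*Proof of Theorem 3.1.* Divide the weights by $s$ and $W^*$ by $s^2$, and multiply the steps by $s^2$. This preserves (1). We may therefore assume $s=1$ and $\|W^*\|_2\le\rho\kappa^{-C\tau}$. Use the steps of Proposition B.1, continued by $\bar\eta$. Note that $\tau\ge1$.

*The reference trajectory.* Let $\hat W_i(t)$ be the iterates when $W^*$ is replaced by $0$. Regard $u_t,v_t$ as functions of $\lambda$. Substitution in (1) shows by induction that

$$\hat W_1(t)=\Sigma^{-1/2}u_t(\Sigma)O_1,\qquad\hat W_2(t)=O_2\Sigma^{-1/2}v_t(\Sigma)O_1.\tag{13}$$

By (7), $\|\hat W_i(t)\|_2^2\le C_1\kappa/\eta_t$ for $t\le T$.

*The perturbation.* Let $\|\cdot\|$ be the spectral or the Frobenius norm, and put $e_t=\max_i\|W_i(t)-\hat W_i(t)\|$. While $e_t\le H^{-1/2}$, all four weight matrices have spectral norm at most $B_t=2\sqrt{C_1\kappa/\eta_t}$.

The gradient for each layer is a cubic term in the weights plus a term bilinear in the weights and $W^*$. Hence, with $D=13C_1\kappa$,

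$$e_{t+1}\le(1+3\eta_tB_t^2)e_t+\eta_tB_t\|W^*\|\le D\bigl(e_t+\sqrt H\|W^*\|\bigr).$$

Since $e_0=0$, induction gives

$$e_t\le2D^T\sqrt H\|W^*\|\le\kappa^{O(\tau)}\|W^*\|\qquad(t\le T),\tag{14}$$

provided the right side is at most $H^{-1/2}$. The implied constant does not depend on $C$. Additive errors in the initialization or the updates enter this recursion in the same way as $\|W^*\|$.

*Conclusion.* For large $C$, (14) in the spectral norm gives $\sqrt H e_T\le\delta/2$, and also $H\|W^*\|_2\le\delta$. By (8) and (13), the singular values of $\sqrt{\bar\eta}\,\Sigma^{1/2}\hat W_1(T)$ lie within $\delta/2$ of $1$, and $\sqrt{\bar\eta}\|\hat W_2(T)\|_2\le\delta/2$. So the true iterates satisfy the hypotheses of Lemma 3.1. Since $6\delta\le\rho$, that lemma gives the loss contraction and the error bound $\sqrt\kappa H\rho^{k+1}$. Undoing the scaling multiplies the error by $s^2$. ∎

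*Proof of Theorem 3.2.* The lower bound is Proposition 2.2. For the upper bound, apply Theorem 3.1 with $\rho=\epsilon/\kappa$, $s^2=\kappa^{C\tau}R/\rho$ and $k=\lceil2C\tau\rceil$. The error is at most $R\kappa^{2C\tau}(\epsilon/\kappa)^k\le\epsilon R$. The number of iterations is $T+k=O(\tau)=O(\log\kappa+\log\log(1/\epsilon))$. ∎

*Proof of Theorem 3.3.* The first claim follows by using the nondecreasing schedule of Proposition B.1 in the proof of Theorem 3.1.

For the second, keep the normalization $s=1$ and let $\lambda_i$ be the eigenvalues of $\Sigma$. Let $T'\in[T_1,T]$ be the first time at which the inequalities (8) hold at every $\lambda_i$. Lemma 3.1 applies from $T'$, so it suffices to consider $t<T'$.

Put $\mathcal E_t=\sqrt{2L(t)}$. By (13), its counterpart for the reference trajectory is

$$\hat{\mathcal E}_t=\Bigl(\sum_iw_t(\lambda_i)^2/\lambda_i\Bigr)^{1/2}.$$

The Frobenius version of (14) gives, for $t\le T$,

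$$|\mathcal E_t-\hat{\mathcal E}_t|\le2B_te_t+\|W^*\|_F\le\kappa^{O(\tau)-C\tau}.$$

If $t<T_1$, then (9) with $r=4\log\kappa$ gives $\hat{\mathcal E}_t-\hat{\mathcal E}_{t+1}\ge1/(36\kappa^8H)$.

If $T_1\le t<T'$, then (12) gives $\hat{\mathcal E}_{t+1}\le\hat{\mathcal E}_t/2$. Moreover, the second inequality in (8) fails at some $\lambda_i$, so $\hat{\mathcal E}_t\ge\delta/(3\sqrt\kappa H)$.

In both cases $\hat{\mathcal E}_t$ drops by at least $\kappa^{-O(\tau)}$, with a constant independent of $C$. For large $C$ this exceeds twice the perturbation bound, so $\mathcal E_{t+1}\le\mathcal E_t$. ∎

## Appendix D. Proof of Theorem 3.4

We follow an interval of values of $\lambda$ on which every step so far has been far too large. The schedule must remain large enough to make progress on the smallest iterates in this interval. This keeps it too large for the largest ones.

Define the following continuous functions of $\lambda$:

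$$E_t=\|W(t)\|_2,\quad S_t=\|W_1(t)\|_2^2+\|W_2(t)\|_2^2,\quad g_t=\lambda E_t,\quad z_t=\eta_tg_t.$$

By (1), with all matrices on the right taken at time $t$,

$$W(t+1)=W-\eta_t\lambda\,(W_1W_1^\top W+WW_2W_2^\top)+\eta_t^2\lambda^2\,WW^\top W.$$

Since $\|WW^\top W\|_2=E_t^3$, this identity and (1) give

$$S_{t+1}\le(1+z_t)^2S_t,\tag{15}$$

$$E_{t+1}\ge(1-\eta_t\lambda S_t-z_t^2)E_t,\qquad|E_{t+1}-z_t^2E_t|\le(1+\eta_t\lambda S_t)E_t.\tag{16}$$

Let $\Gamma_t=\sum_{j=t}^{T-1}\eta_j$ and $r_t=\Gamma_t/\eta_t$, with $r_{-1}=1$. Because the steps are nonincreasing,

$$1\le r_t\le T,\qquad r_{t-1}\le1+r_t\le2r_t\qquad(0\le t<T).\tag{17}$$

**Step one: small steps make no progress.** Suppose $E_t>0$ and $\lambda S_t\Gamma_t\le\frac18$. Since $z_j\le\eta_j\lambda S_j/2$, induction with (15) gives $S_j\le e^{1/4}S_t\le2S_t$ for $t\le j\le T$. Hence $\sum_{j\ge t}\eta_j\lambda S_j\le\frac14$, and (16) gives $E_T>E_t/2$. The hypothesis of the theorem therefore implies

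$$E_t\ge E_0\quad\Longrightarrow\quad\lambda S_t\Gamma_t>\tfrac18.\tag{18}$$

**Step two: large steps cube the iterate.** Let $M_t=M\exp(0.2(1-2^{-t}))\le2M$. Suppose $S_t\le M_tE_t$ and $z_t\ge100M2^t$. By (16),

$$\left|\frac{E_{t+1}}{z_t^2E_t}-1\right|\le\frac{3M}{z_t}\le0.03\cdot2^{-t}.$$

Together with (15), this yields

$$S_{t+1}\le M_{t+1}E_{t+1},\qquad E_{t+1}\ge E_t,\qquad0.97z_t^3\le\eta_tg_{t+1}\le1.03z_t^3.\tag{19}$$

**Step three: induction.** Let $a=10^6M^3$, and suppose for contradiction that $\kappa\ge aT$. We construct nonempty closed intervals $I_0\supset\dots\supset I_T$ such that:

- (i) on $I_t$, we have $E_t\ge E_0$ and $S_t\le M_tE_t$, and also $\eta_{t-1}g_t\ge1$ if $t\ge1$;
- (ii) $\max_{I_t}g_t/\min_{I_t}g_t\ge a4^tT/r_{t-1}$.

The interval $I_0=[1/\kappa,1]$ satisfies both. Suppose $I_t$ is given with $t<T$.

By (i) and (18), $g_t\Gamma_t\ge1/(16M)$ on $I_t$. If $r_{t-1}>2$, then $\Gamma_t=(r_{t-1}-1)\eta_{t-1}$, and (i) gives the stronger bound $g_t\Gamma_t\ge r_{t-1}/2$. In either case,

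$$z_t=\frac{g_t\Gamma_t}{r_t}\ge\frac{r_{t-1}}{32Mr_t}\quad\text{on }I_t.$$

Let $z^+=\max_{I_t}z_t$ and $z^-=\max\{\min_{I_t}z_t,\ 100M2^t\}$. By (ii), $z^+\ge a4^tT/(32Mr_t)$. Using (ii) and (17),

$$\frac{z^+}{z^-}\ge\min\left\{\frac{a4^tT}{r_{t-1}},\ \frac{a2^tT}{3200M^2r_t}\right\}=\frac{a2^tT}{3200M^2r_t}>1.$$

Move from a maximizer of $z_t$ toward a minimizer until $z_t$ first equals $z^-$. Let $I_{t+1}$ be the interval traversed. Step two applies on it, so (19) gives (i) at time $t+1$.

Since $z_t$ attains both $z^-$ and $z^+$ on $I_{t+1}$, (19) also gives

$$\frac{\max_{I_{t+1}}g_{t+1}}{\min_{I_{t+1}}g_{t+1}}\ge\frac12\left(\frac{a2^tT}{3200M^2r_t}\right)^3\ge\frac{a4^{t+1}T}{r_t}.$$

The last inequality uses $T/r_t\ge1$ and $a^2\ge8\cdot3200^3M^6$. This is (ii) at time $t+1$.

Any $\lambda\in I_T$ has $E_T\ge E_0$, which contradicts the hypothesis. ∎

## Appendix E. Proofs of the Remaining Lower Bounds

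*Proof of Propositions 2.1 and 2.2.* Take $\Sigma=\lambda I$ and $W^*=\pm Re_1e_1^\top$. Choose the sign so that the $(1,1)$ entry of $W(0)-W^*$ has absolute value at least $R$. The $(1,1)$ entry of $W(t)-W^*$ is then a polynomial $p(\lambda)$ with $|p(0)|\ge R$. If $|p|\le\epsilon R$ on $[1/\kappa,1]$, then (2) forces $\deg p\ge\frac14\sqrt\kappa\log(1/\epsilon)$.

For one layer, $\deg p\le t$. Young's steps from $W(0)=0$ give the matching upper bound. For two layers, the degree $d_t$ of the factors obeys $d_0=0$ and $d_{t+1}\le3d_t+1$. Hence $\deg p\le2d_t\le3^t-1$. ∎

The next lemma is a block version of the classical resisting oracle.

**Lemma E.1.** Let $n\ge(4t+4)d$ and $f(\Delta)=\frac12\|\Sigma^{1/2}(\Delta-\Delta^*)\|_F^2$. Suppose a deterministic method computes each of $\Delta_0,\dots,\Delta_t$ from the values and gradients of $f$ at the earlier ones. Suppose these matrices have rank at most $d$ whenever $\Delta^*$ has rank one. Then there are $\kappa^{-1}I\preceq\Sigma\preceq I$ and a rank-one $\Delta^*$ of norm $R/2$ such that $\|\Delta_t-\Delta^*\|_2\ge\frac R3\omega^{2t+2}$.

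*Proof.* Let $N=4t+4$. Let $Q$ be the $N\times N$ tridiagonal matrix with off-diagonal entries $-\omega$ and diagonal $(1+\omega^2,\dots,1+\omega^2,1)$. Then $Q(1,\omega,\dots,\omega^{N-1})^\top=e_1$. By Gershgorin's theorem, the spectrum of $(1+\omega)^{-2}Q$ lies in $[1/\kappa,1]$.

Given blocks $V_1,\dots,V_N\in\mathbb R^{n\times d}$ with jointly orthonormal columns, set

$$\Sigma=\frac1{(1+\omega)^2}\sum_{i,j}Q_{ij}V_iV_j^\top+I-\sum_iV_iV_i^\top,\qquad\Delta^*=b\sum_j\omega^{j-1}V_je_1e_1^\top.$$

Choose $b>0$ so that $\|\Delta^*\|_2=R/2$. Then $\Sigma\Delta^*=b(1+\omega)^{-2}V_1e_1e_1^\top$, and $f(0)$ does not depend on the blocks. So if the columns of $\Delta$ lie in the span of the first $k<N$ blocks, then $f(\Delta)$ and $\nabla f(\Delta)$ depend only on the first $k+1$ blocks.

We choose the blocks in order, starting with any $V_1$. Once $V_1,\dots,V_{2j+1}$ are fixed, $\Delta_j$ is the same for every completion and has rank at most $d$. Choose $V_{2j+2}$ so that the columns of $\Delta_j$ lie in the span of the first $2j+2$ blocks. Then choose any admissible $V_{2j+3}$.

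At the end, $\Delta_t$ is orthogonal to the last $2t+2$ blocks. These carry at least a fraction $\omega^{4t+4}/2$ of $\|\Delta^*\|_2^2$. The error is therefore at least $R\omega^{2t+2}/(2\sqrt2)$. ∎

*Proof of Theorem 3.5.* In case 1, apply Lemma E.1 with $\Delta_j=W(j)$ and $d=m$.

In case 2, take $\Delta_j=W(j)-W(0)$ and $W^*=W(0)+\Delta^*$, so that $\|W^*\|_2\le R$. Suppose both matrices $W_i(j)-W_i(0)$ have rank at most $k_j$. Then $\Delta_j$ has rank at most $2k_j$, and $G(j)=\Sigma(\Delta_j-\Delta^*)$ has rank at most $2k_j+1$. By (1) we may take $k_0=0$ and $k_{j+1}=3k_j+1$. Hence $\operatorname{rank}\Delta_j<3^j$, and the lemma applies with $d=3^t$.

In case 3, let $\ell(W)=f(We_1)+\frac12\|W(I-e_1e_1^\top)\|_F^2$, where $f$ acts on vectors in $\mathbb R^n$. Each iteration evaluates $f$ and its gradient at one vector. The lemma applies with $\Delta_j=W(j)e_1$ and $d=1$, and the error in the first column bounds the spectral error from below. ∎
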